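# Two-Scale Gaussian Limits of Random Walk Node Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk node embeddings minimize a nonconvex logistic loss built from co-occurrence statistics. Lin, Sussman and Ishwar observed that on Stochastic Block Model (SBM) graphs these embeddings form Gaussian-like clusters, elongated perpendicular to the line between the communities. We prove a limit theorem that explains this geometry. It covers every near-minimizer of the ergodic objective over a bounded set, any fixed number of communities under a nondegeneracy condition, and any average degree $\Delta\to\infty$. Each cluster is asymptotically Gaussian on two scales. The coordinates that carry the community structure fluctuate at order $\Delta^{-1/2}$, with an explicit covariance. The remaining coordinates fit noise, fluctuate at the larger order $\Delta^{-1/4}$, and are asymptotically independent of the first group. For all assortative planted partitions we compute the full limit law and the exact overfitting cost of each additional dimension. In the logarithmic degree regime the clusters therefore do concentrate, although experiments had suggested a fixed limiting spread.

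## 1 Introduction

Statistical inference with a node embedding requires knowing how the embedding vectors are distributed. For spectral embeddings, central limit theorems provide this knowledge [2], [3]. They give the shape of each cluster and allow methods to be compared quantitatively.

**Random walk embeddings** such as DeepWalk, node2vec and VEC [4], [5], [6] have consistency guarantees, but to our knowledge their fluctuations have no known limit law. Lin, Sussman and Ishwar [1] removed the sampling randomness from VEC, called the resulting problem ErgoVEC, and solved it on the expected graph of a two-community SBM. Their experiments on random graphs produced three unexplained observations:

1. The clusters look Gaussian and are centered at the embeddings of the expected graph.
2. Their long axes are nearly perpendicular to the line between the centroids.
3. They shrink when degrees grow linearly, but appear to keep a fixed size when degrees grow logarithmically.

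**Contributions:** We prove the first two observations and show that the third does not persist in the limit. Let $r$ be the rank of the solution for the expected graph and let $d\ge r$ be the embedding dimension. After alignment, a typical node of community $a$ has an embedding approximately distributed as

$$
\big(\mu_a+\Delta^{-1/2}N(0,\Sigma_a),\ \ \Delta^{-1/4}N(0,C_a)\big)\in\mathbb R^r\times\mathbb R^{d-r},
$$

with independent Gaussian parts. We call the first $r$ coordinates *signal* and the others *surplus*. We compute $\Sigma_a$ in general and $C_a$ for planted partitions. The results concern the logistic objective itself, and the degree may diverge arbitrarily slowly. As in earlier consistency theory [7], [8], the embedding vectors are restricted to a bounded set, which may be arbitrarily large.

**Paper organization:** Section 2 reviews earlier work and specifies the model. Section 3 states the results, Section 4 applies them to the setting of [1], and Section 5 concludes. All proofs are in Appendix A.

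**Notation:** The graph has nodes $[n]$, adjacency matrix $A$ and degrees $d_i$. We write $\sigma(t)=\ln(1+e^{-t})$, $|\cdot|$ for the Euclidean norm, $\oplus$ for a block-diagonal sum, and $W_1,W_2$ for Wasserstein distances. The symbol $\operatorname{avg}$ denotes an average over nodes or ordered pairs of nodes.

## 2 Background and related work

### 2.1 Theory of node embeddings

One line of work replaces the skip-gram loss by a matrix factorization and studies community recovery from the factors [9], [10], [11]. For the loss itself, Davison and Austern [7] proved convergence of the Gram matrix. The closest result to ours is due to Davison, Morgan and Ward [8]. For $\Delta\gg\ln n$ and fixed $d$, they bound the mean squared error of the Gram matrix by $O_P(\sqrt{\ln n/\Delta})$. They obtain the same bound for the vectors when $d=r$. We show that the exact order for the vectors is $\Delta^{-1}$ when $d=r$ and $\Delta^{-1/2}$ when $d>r$, and we find the limit law.

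For the adjacency spectral embedding of weighted networks, Taing and Levin [12] bound the surplus coordinates by $n^{-1/4}$, up to logarithms. Backhausz and Szegedy [13] showed that almost-eigenvectors of random regular graphs have Gaussian entries. Our surplus coordinates behave analogously, but we use a different proof.

We borrow two ideas. Near-maximizers of a Gaussian process have small width with respect to an independent copy, as shown by Ding, Eldan and Zhai [14]. Optimization problems on graphs of large degree can be compared with Gaussian ones, as in [15] and [16].

### 2.2 ErgoVEC

Fix a negative sampling rate $k\ge1$ and walk-distance weights $\alpha_1,\dots,\alpha_w\ge0$, with sum one and $\alpha_1>0$. The usual window has $\alpha_v=1/w$. Put $g(t)=\sum_v\alpha_vt^v$ and $g_0(t)=g(t)/t$. Let $W_{ij}=A_{ij}/d_i$ and $\pi_i=d_i/\sum_jd_j$, with $0/0=0$. For $U$ with rows $u_i\in\mathbb R^d$, define

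$$
F(U)=\sum_{i,j}\Big[\pi_i\,g(W)_{ij}\,\sigma(u_i^\top u_j)+k\pi_i\pi_j\,\sigma(-u_i^\top u_j)\Big].
$$

On a connected graph this is the ergodic limit of the VEC objective [1].

**Definition 1 (Near-minimizer).** Fix $R$ and let $\mathcal U_R=\{U:\max_i|u_i|\le R\}$. A random sequence $\hat U\in\mathcal U_R$ is a *near-minimizer* if $F(\hat U)\le\min_{\mathcal U_R}F+o_P(1/\Delta)$.

### 2.3 Stochastic Block Model

There are $K\ge2$ communities $V_a$ of sizes $np_a$, with fixed $p_a>0$. Node $i$ has label $y_i$. Edges are independent and have probabilities $\rho_nB_{y_iy_j}$, where $B$ is fixed, symmetric and entrywise positive. We normalize $\sum_{a,b}p_ap_bB_{ab}=1$ and assume

$$
\Delta:=n\rho_n\to\infty,\qquad \rho_n\to\rho\ge0,\qquad \rho\max_{a,b}B_{ab}<1 .
$$

This includes the linear and logarithmic regimes. Set

$$
\delta_a=\sum_bB_{ab}p_b,\qquad T_{ab}=B_{ab}p_b/\delta_a,\qquad \omega_{ab}=B_{ab}(1-\rho B_{ab}).
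$$

A *planted partition* has $p_a=1/K$, diagonal entries $B_{\rm in}=1+(K-1)\lambda$ and off-diagonal entries $B_{\rm out}=1-\lambda$, where $0<\lambda<1$.

## 3 Analytical framework and results

A standard Taylor expansion does not give the limit law, for three reasons. The Hessian of the population objective vanishes in almost all surplus directions. The noise matrix that drives those directions has no spectral gap. Finally, a few nodes with long embedding vectors can affect the loss as much as all the others. We use three corresponding strategies.

1. *Decoupling.* To precision $o(1/\Delta)$, the objective splits into a signal problem and a surplus problem.
2. *Entropy and invariance.* Under Gaussian noise, the nearly optimal surplus configurations have small metric entropy. Rotation invariance then makes all of them Gaussian.
3. *Conditioning on long vectors.* We rotate only the short vectors, and take a union bound over the long ones.

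### 3.1 Embeddings of expected SBM graphs

Let $\kappa^+_{ab}=\delta_a\,g(T)_{ab}/p_b$, $\kappa^-_{ab}=k\delta_a\delta_b$ and $\kappa=\kappa^++\kappa^-$. The objective of the expected graph, with self-loops included, is

$$
\bar F(U)=\operatorname{avg}_{ij}\big[\kappa^+_{y_iy_j}\sigma(u_i^\top u_j)+\kappa^-_{y_iy_j}\sigma(-u_i^\top u_j)\big].
$$

Let $X^*$ minimize $\sum_{a,b}p_ap_b[\kappa^+_{ab}\sigma(X_{ab})+\kappa^-_{ab}\sigma(-X_{ab})]$ over positive semidefinite $K\times K$ matrices. It exists and is unique by coercivity and strict convexity. Write $r=\operatorname{rank}X^*$ and $X^*_{ab}=\mu_a^\top\mu_b$ with $\mu_a\in\mathbb R^r$. Define

$$
\varphi_{ab}=\frac1{1+e^{X^*_{ab}}},\qquad \Gamma_{ab}=\kappa^-_{ab}-\kappa_{ab}\varphi_{ab},\qquad h_{ab}=\kappa_{ab}\varphi_{ab}(1-\varphi_{ab}).
$$

The optimality conditions are

$$
\Gamma\succeq0,\qquad \sum_b\Gamma_{ab}p_b\mu_b=0\quad\text{for all }a. \tag{1}
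$$

For $d\ge r$, they show that the matrix $U^*$ with rows $(\mu_{y_i},0)$ minimizes $\bar F$. We call the model *nondegenerate* if $r\ge1$ and $\operatorname{rank}\Gamma=K-r$. The rank condition is strict complementarity for the $K\times K$ problem.

**Proposition 1.** *The model is nondegenerate whenever $r=K-1$. This holds for every two-community model with $B_{11}B_{22}>B_{12}^2$, and for every planted partition. For a planted partition, put $\theta=g(\lambda)$. Then $X^*_{\rm in}=\nu$ and $X^*_{\rm out}=-\nu/(K-1)$, where $\nu>0$ solves*

$$
\frac{k+1+(K-1)\theta}{1+e^{\nu}}=\frac{k+1-\theta}{1+e^{-\nu/(K-1)}}. \tag{2}
$$

*Moreover, $h_{\rm out}<h_{\rm in}<(K+1)h_{\rm out}$.*

### 3.2 Gaussian limits

We align $\hat U$ with $U^*$ by an orthogonal Procrustes transformation, and write

$$
\hat u_i=\big(\mu_{y_i}+\Delta^{-1/2}x_i,\ \Delta^{-1/4}z_i\big),\qquad x_i\in\mathbb R^r,\quad z_i\in\mathbb R^{d-r}. \tag{3}
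$$

Let $\eta_{ib}=\Delta^{-1/2}\sum_{j\in V_b}(A_{ij}-\mathbb EA_{ij})$ be the scaled fluctuation in the number of neighbors of $i$ in $V_b$. Define

$$
\Lambda_a=\sum_bp_bh_{ab}\mu_b\mu_b^\top,\qquad
t_{ab}=\Lambda_a^{-1}\sum_l\big[\varphi_{al}\,g_0(T)_{bl}-k(1-\varphi_{al})p_l\delta_l\big]\mu_l,
$$

$$
x_i^*=\sum_b\eta_{ib}\,t_{y_ib},\qquad \Sigma_a=\sum_bp_b\,\omega_{ab}\,t_{ab}t_{ab}^\top .
$$

**Theorem 1 (Two-scale Gaussian limit).** *Suppose the model is nondegenerate. Fix $d\ge r$ and $R>\max_a|\mu_a|$, and let $\hat U$ be any near-minimizer. Let $\mathsf P_a$ be the empirical distribution of $(x_i,z_i)$ over $i\in V_a$. Then:*

1. *Linear representation: $\operatorname{avg}_i|x_i-x_i^*|^2\to0$ in probability.*
2. *Gaussian limit: there are bounded, possibly random and $n$-dependent, matrices $C_a\succeq0$ such that*
$$
\max_aW_1\big(\mathsf P_a,\ N(0,\Sigma_a\oplus C_a)\big)\to0\quad\text{in probability}.
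$$
3. *Exact order: if $d>r$, then $\sum_a\operatorname{tr}C_a$ and $\operatorname{avg}_i|z_i|^2$ lie between two positive constants with probability tending to one.*

The proof occupies Appendices A.2–A.6. The signal limit does not depend on $d$. Thus the surplus coordinates have no first-order effect on the signal fluctuations, even though they are much larger.

### 3.3 The full limit for planted partitions

For a planted partition, the following quantities do not depend on $a$:

$$
\varsigma^2=\frac{\alpha_1^2}K\sum_b\varphi_{ab}^2\,\omega_{ab},\qquad \bar h=\frac1K\sum_bh_{ab},\qquad c_\star=\frac{2\varsigma}{\bar h}.
$$

**Theorem 2 (Planted partitions).** *Consider any planted partition. Fix $d\ge K-1$ and $R>\sqrt\nu$. Every near-minimizer satisfies the following limits in probability.*

1. *Limit law: for every $a$,*
$$
W_2\big(\mathsf P_a,\ N(0,\Sigma_a\oplus c_\star I_{d-K+1})\big)\to0 .
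$$
2. *Overfitting cost: both $\Delta[F(U^*)-F(\hat U)]$ and $\Delta[\bar F(\hat U)-\bar F(U^*)]$ converge to*
$$
\frac1K\sum_a\operatorname{tr}(\Lambda_a\Sigma_a)+(d-K+1)\,\frac{2\varsigma^2}{\bar h}.
$$

Neither limit depends on $R$. Each surplus dimension lowers the training loss by $(2\varsigma^2/\bar h+o_P(1))/\Delta$ and raises the population loss by the same amount.

The proof is in Appendix A.7. Its main task is to exclude configurations in which a vanishing fraction of nodes carries part of the surplus variance. Such nodes pay less than a quadratic penalty, but they also gain less from the noise. The inequality $h_{\rm in}<(K+1)h_{\rm out}$ ensures that the second effect is stronger.

## 4 Node embedding geometry of SBM graphs

### 4.1 Geometry of embeddings

The experiments of [1] use $K=d=2$. Put $\tau=g(\lambda)/(k+1)$, so that $\nu=\ln\frac{1+\tau}{1-\tau}$. With labels $a,b\in\{\pm1\}$, we have $\mu_a=a\sqrt\nu$, $\varphi_{ab}=(1-\tau ab)/2$ and $t_{ab}=(b-\lambda a)\sinh\nu/(\lambda\sqrt\nu)$. Substitution into Theorem 2 gives the following.

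**Corollary 1 (Two balanced communities).** *The two clusters are asymptotically Gaussian, with centers $(\pm\sqrt\nu,0)$ and covariance $\operatorname{diag}(\Sigma/\Delta,\ c_\star/\sqrt\Delta)$, where*

$$
\Sigma=\frac{\sinh^2\nu}{\lambda^2\nu}(1-\lambda^2)\big(1-\rho(1-\lambda^2)\big),
$$

$$
c_\star=\frac{4\alpha_1}{(k+1)(1-\tau^2)}\sqrt{\frac{\omega_{\rm in}(1-\tau)^2+\omega_{\rm out}(1+\tau)^2}2}.
$$

The long axes are therefore asymptotically perpendicular to the line between the centroids. The aspect ratio grows as $\Delta^{1/4}$.

The separation measure of [1] is the squared distance between the centroids divided by the variance along that line. It is asymptotic to

$$
\frac{4\lambda^2\Delta}{(1-\lambda^2)(1-\rho(1-\lambda^2))}\Big(\frac{\nu}{\sinh\nu}\Big)^2 .
$$

The window and the negative sampling rate enter only through the last factor. Since $\nu<\ln3$, this factor lies between $0.67$ and $1$.

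### 4.2 Concentration of embeddings

The long axes shrink as $n^{-1/4}$ in the linear regime and as $(\ln n)^{-1/4}$ in the logarithmic regime. The second rate is hard to see numerically.

The logarithmic experiments of [1] use $k=5$, $w=8$, and edge probabilities $9\ln n/n$ and $2\ln n/n$. Evaluating Corollary 1 with $\rho_n$ in place of $\rho$ gives a long-axis standard deviation of about $0.114$ at both $n=100$ and $n=1000$. Over this range the growth of the factors $1-\rho_nB_{ab}$ almost cancels the growth of $\Delta$. This is consistent with the overlapping contours reported there.

## 5 Concluding remarks

Random walk embeddings of SBM graphs obey a Gaussian limit law on two scales. The signal fluctuations are linear functions of neighbor counts. The surplus coordinates fit noise and dominate the error whenever the dimension exceeds the population rank.

Three questions remain open here. We have not identified $C_a$ beyond planted partitions. We have not removed the bound $R$. Finally, the theorems describe all near-minimizers, but do not assert that a particular training algorithm finds one.

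## Appendix A

**Conventions.** Constants $c,C>0$ depend only on the fixed parameters and may change between lines. Unless stated otherwise, random inequalities hold with probability tending to one. Terms $o(\cdot)$ are in probability, uniformly over the stated variables.

For arrays with $n$ rows, put $\langle x,x'\rangle=\operatorname{avg}_ix_i^\top x_i'$ and $\|x\|^2=\langle x,x\rangle$. A node index stands for its label, as in $\mu_i=\mu_{y_i}$ and $\kappa_{ij}=\kappa_{y_iy_j}$. The $n\times n$ matrices $\bar B,\bar\Gamma,\bar\kappa^\pm$ have entries $B_{ij}/n,\Gamma_{ij}/n,\kappa^\pm_{ij}/n$. Let $\mathbf 1_b$ be the indicator of $V_b$, and let $J$ project onto the span of these indicators. Put $m=d-r$ and $\Omega_a=\operatorname{diag}(p_b\omega_{ab})_b$.

### A.1 Proof of Proposition 1

Suppose $\Gamma=0$. Then $e^{X^*_{ab}}=\kappa^+_{ab}/\kappa^-_{ab}$. Under the probability weights $p_a\delta_ap_b\delta_b$, the mean of $e^{X^*_{ab}}$ is $1/k\le1$, while the mean of $X^*_{ab}$ is nonnegative. Jensen's inequality forces $X^*=0$. Hence $r\ge1$ implies $1\le\operatorname{rank}\Gamma\le K-r$, which proves the first claim.

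If $B\succ0$, then $\kappa^+=\sum_v\alpha_vB(\operatorname{diag}(p_a/\delta_a)B)^{v-1}\succ0$. If also $X^*=0$, then $\Gamma=(\kappa^--\kappa^+)/2$ is negative on $\delta^\perp$, contrary to (1). Thus $r=1$ when $K=2$.

For a planted partition, the numerators in (2) are $\kappa_{\rm in}$ and $\kappa_{\rm out}$, and monotonicity gives a unique root $\nu>0$. For the proposed matrix $X$, equation (2) makes all entries of $\Gamma$ equal. Their value is positive. Otherwise $e^{X_{ab}}\le\kappa^+_{ab}/k$ for all $a,b$, and averaging contradicts Jensen's inequality because $X\neq0$ has mean zero. So (1) holds and $r=K-1$.

Finally, (2) gives $h_{\rm in}/h_{\rm out}=(1-\varphi_{\rm in})/(1-\varphi_{\rm out})>1$. Since $\sigma''$ is even and decreases on $[0,\infty)$, we also have $h_{\rm in}/h_{\rm out}\le\kappa_{\rm in}/\kappa_{\rm out}<(k+K)/k\le K+1$. ∎

### A.2 Linearization of the coefficients

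Put $Y=(A-\mathbb EA)/\sqrt\Delta$, so that $\eta_{\cdot b}=Y\mathbf 1_b$. Call an array $x$ *tame* if $\|x\|\le C$ and $\max_i|x_i|\le C\Delta^{1/4}$. Call it *thin* if it is tame and has at most $Cn\Delta^{-1/4}$ nonzero rows. Here $C$ is any fixed constant.

**Lemma 1.** *There are symmetric matrices $Z,E^+,E^-$ such that the following hold.*

*(a) On each $V_a$, the empirical law of $\eta_i$ tends to $N(0,\Omega_a)$ in $W_2$. Also $\operatorname{avg}|\eta_i|^4=O_P(1)$.*

*(b) $\|Z\|_{\rm op}\le C$. For tame $x,x'$ we have $\langle x,(Y-Z)x'\rangle=o(1)$. For thin $x,x'$ we have $\langle x,Yx'\rangle=o(1)$.*

*(c) Uniformly on $\mathcal U_R$,*
$$
F(U)=\bar F(U)+\frac1n\sum_{i,j}\big[E^+_{ij}\sigma(u_i^\top u_j)+E^-_{ij}\sigma(-u_i^\top u_j)\big]+o(1/\Delta).
$$

*(d) $\|E^\pm\|_{\rm op}\le C/\sqrt\Delta$, and in the norm $\|\cdot\|$,*
$$
\sqrt\Delta\,E^+\mathbf 1_l=\sum_b\eta_{\cdot b}\,g_0(T)_{bl}+o(1),\qquad \sqrt\Delta\,E^-\mathbf 1_l=kp_l\delta_l\sum_b\eta_{\cdot b}+o(1).
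$$
*The compressions of $\sqrt\Delta E^+-\alpha_1Z$ and $\sqrt\Delta E^-$ to $\ker J$ have operator norm $o(1)$.*

*Proof.* (a) Each $\eta_i$ satisfies the central limit theorem and has bounded fourth moment. The vectors $\eta_i$ and $\eta_j$ are independent once the term $Y_{ij}=O(\Delta^{-1/2})$ is removed. Chebyshev's inequality gives weak convergence, and the fourth moments upgrade it to $W_2$.

(b) Call $i$ bad if $|d_i-\Delta\delta_i|>\Delta^{2/3}$. This has probability at most $Ce^{-c\Delta^{1/3}}$, even conditionally on one edge. Let $\tilde A$ be $A$ with the bad rows and columns set to zero. The Cauchy–Schwarz and Markov inequalities give

$$
\#\{\text{bad nodes}\}+\sum_{i,j}d_i(A-\tilde A)_{ij}\le n\Delta^{-4}. \tag{4}
$$

We use [17, Theorem 1.1]. Let $\Delta'=n\max_{ij}\mathbb EA_{ij}$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/\Delta'$ nodes leaves a matrix within $C(\sqrt{\Delta'}+\sqrt{d_{\max}})$ of $\mathbb EA$ in operator norm. Here $d_{\max}$ is the largest remaining degree.

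Hence $Z=(\tilde A-\Delta\bar B)/\sqrt\Delta$ has bounded norm. The matrix $\Delta\bar B-\mathbb EA$ is diagonal and bounded. So (4) gives the claim for tame arrays, and also $Z\mathbf 1_b=\eta_{\cdot b}+o(1)$.

For fixed tame $x,x'$, the quantity $n\langle x,Yx'\rangle$ is a sum of independent, bounded, centered terms with total variance at most $Cn$. Bernstein's inequality gives $\mathbb P(|\langle x,Yx'\rangle|>\varepsilon)\le2e^{-c\varepsilon^2n}$ for $\varepsilon\le1$. The thin arrays have an $\varepsilon$-net of size $e^{o(n)}$. A union bound controls the net, and the bound on $Z$ extends this to all thin arrays.

(c) Put $\tilde d_i=d_i$ for good nodes and $\tilde d_i=\Delta\delta_i$ for bad nodes. Let $\mathrm{vol}=\sum_id_i=n\Delta(1+O_P(1/\Delta))$, and define

$$
E^+=\frac n{\rm vol}\sum_v\alpha_v\tilde A\big(\operatorname{diag}(\tilde d)^{-1}\tilde A\big)^{v-1}-\bar\kappa^+,\qquad E^-=\frac{kn\,\tilde d\tilde d^\top}{{\rm vol}^2}-\bar\kappa^- .
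$$

The positive coefficients lose exactly the walks that meet a bad node. By stationarity these have mass at most $(w+1)\sum_{i\text{ bad}}\pi_i$. The negative coefficients change in total by at most $C\sum_{i\text{ bad}}(d_i+\Delta)/{\rm vol}$. Both amounts are $o(1/\Delta)$ by (4), and the losses are bounded on $\mathcal U_R$.

(d) In $E^+$, substitute $\tilde A/\Delta=\bar B+Z/\sqrt\Delta$ and $\operatorname{diag}(\Delta/\tilde d_i)=\operatorname{diag}(1/\delta_i)+\Xi$. Since $\|\Xi\|_{\rm op}\le C\Delta^{-1/3}$, terms with two or more perturbations are $O(\Delta^{-2/3})$.

By (4), $\sqrt\Delta(\tilde d/\Delta-\delta)=Z\mathbf 1+o(1)$. By (a), $J\eta=o(1)$. Consequently $JZJ=o(1)$ and $J\Xi J=o(\Delta^{-1/2})$. A single perturbation between two factors $\bar B$ is therefore negligible. In operator norm, this leaves

$$
\sqrt\Delta E^+=\alpha_1Z+ZM+M^\top Z+o(1),\qquad M=\sum_{v\ge2}\alpha_v\big(\operatorname{diag}(1/\delta_i)\bar B\big)^{v-1},
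$$

$$
\sqrt\Delta E^-=\tfrac kn\big(Z\mathbf 1\delta^\top+\delta\mathbf 1^\top Z\big)+o(1).
$$

Since $M=JMJ$, all claims follow. ∎

### A.3 Decoupling the objective

Write $u_i=(\mu_i+\xi_i,\zeta_i)$, so that $x=\sqrt\Delta\,\xi$ and $z=\Delta^{1/4}\zeta$. The change in the Gram matrix is $D=D^\xi+D^\zeta$, where

$$
D^\xi_{ij}=\xi_i^\top\mu_j+(\mu_i+\xi_i)^\top\xi_j,\qquad D^\zeta_{ij}=\zeta_i^\top\zeta_j .
$$

Let $\beta_{ij}(t)=\sigma(X^*_{ij}+t)-\sigma(X^*_{ij})+\varphi_{ij}t$. This function is nonnegative and strongly convex on bounded intervals, and $\kappa_{ij}\beta_{ij}(t)=h_{ij}t^2/2+O(|t|^3)$. Put $E=E^++E^-$ and $G_{ij}=E^-_{ij}-\varphi_{ij}E_{ij}$. The identity $\sigma(-t)=\sigma(t)+t$, together with (1) and Lemma 1(c), gives

$$
\bar F(U)-\bar F(U^*)=\langle U,\bar\Gamma U\rangle+\operatorname{avg}\kappa_{ij}\beta_{ij}(D_{ij}), \tag{5}
$$

$$
\mathcal N(U):=(F-\bar F)(U)-(F-\bar F)(U^*)=\frac1n\sum_{i,j}\big[G_{ij}D_{ij}+E_{ij}\beta_{ij}(D_{ij})\big]+o(1/\Delta). \tag{6}
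$$

Below, $f$ denotes a fixed smooth function of $(u_i,u_j)$, which may also depend on the two labels. After a smooth cutoff, Fourier inversion writes $f$ as an integral of products of bounded one-node functions against a finite measure. Hence, for any matrix $M$ and vectors $a,a'$,

$$
\Big|\frac1n\sum_{i,j}M_{ij}a_ia'_jf(u_i,u_j)\Big|\le C\sup_{|b_i|\le|a_i|,\ |b'_i|\le|a'_i|}|\langle b,Mb'\rangle|\le C\|M\|_{\rm op}\|a\|\|a'\|. \tag{7}
$$

**Lemma 2.** *There is a constant $C_0$ such that an aligned near-minimizer satisfies*
$$
\|x\|\le C_0,\qquad\|z\|\le C_0,\qquad\|Jz\|\le C_0\Delta^{-1/4}. \tag{8}
$$

*Proof.* Alignment makes $\mu^\top(\mu+\xi)$ symmetric positive semidefinite and gives $\mu^\top\zeta=0$. For an aligned pair $S,\mu$ with $r$ columns, [18, Lemma 5.4] states that

$$
\|SS^\top-\mu\mu^\top\|_F^2\ge2(\sqrt2-1)\,\lambda_{\min}(\mu^\top\mu)\,\|S-\mu\|_F^2 .
$$

Also $\sum_{ij}D^\xi_{ij}D^\zeta_{ij}=\|(\mu+\xi)^\top\zeta\|_F^2\ge0$. Therefore $\operatorname{avg}D_{ij}^2\ge c(\|\xi\|^2+\|\zeta\|^4)$.

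By nondegeneracy, the columns of $\mu$ span the kernel of $\bar\Gamma$ within the range of $J$. Thus $\langle U,\bar\Gamma U\rangle\ge c\|J\zeta\|^2$. Since $\beta_{ij}(D_{ij})$ is $D_{ij}$ times a smooth function, (5)–(7) and near-minimality give

$$
c\big(\|\xi\|^2+\|\zeta\|^4+\|J\zeta\|^2\big)\le C\Delta^{-1/2}\big(\|\xi\|+\|\zeta\|^2\big)+o(1/\Delta).
$$

This implies (8). ∎

Enlarge $C_0$ so that $\|x^*\|\le C_0$ and, for planted partitions, $C_0^2\ge mc_\star$. Define $(\Lambda x)_i=\Lambda_{y_i}x_i$ and $H_{ij}=\alpha_1\varphi_{ij}Y_{ij}$, and put

$$
\mathcal Q(x)=\langle x,\bar\Gamma x\rangle+\Delta\operatorname{avg}\kappa_{ij}\beta_{ij}(D^\xi_{ij}),\qquad
\mathcal C(z)=\Delta\operatorname{avg}\kappa_{ij}\beta_{ij}\big(z_i^\top z_j/\sqrt\Delta\big).
$$

**Lemma 3.** *Uniformly over $U\in\mathcal U_R$ satisfying (8),*
$$
\Delta[\bar F(U)-\bar F(U^*)]=\mathcal Q(x)+\mathcal C(z)+\sqrt\Delta\,\langle z,\bar\Gamma z\rangle+o(1),
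$$
$$
\Delta\,\mathcal N(U)=-2\langle x,\Lambda x^*\rangle-\langle z,Hz\rangle+o(1).
$$

*Proof.* *Mixed terms.* The difference $\beta(D)-\beta(D^\xi)-\beta(D^\zeta)$ is $D^\xi D^\zeta$ times a smooth function. Up to exchanging $i$ and $j$, it is a finite sum of terms $a_ia'_jf$, where $|a_i|\le|\xi_i||\zeta_i|$ and $a'$ is a column of $\zeta$. By (7), its contribution to (6) is $O(\Delta^{-5/4})$.

For (5), replace $u_j$ by $u_j^*$ in $f$. For each $i$ this gives

$$
|\operatorname{avg}_j\kappa_{ij}a_j'f(u_i,u_j)|\le C\|J\zeta\|+C\|\zeta\|\|U-U^*\|\le C\Delta^{-1/2}.
$$

Since $\operatorname{avg}|a_i|\le C\Delta^{-3/4}$, the first formula follows.

*Linear terms.* Lemma 1(d) gives $\sqrt\Delta\,G\mu=-\Lambda x^*+o(1)$ and $\langle\xi,G\xi\rangle=O(\Delta^{-3/2})$. Since $z$ is tame and $Jz=o(1)$, Lemma 1(b,d) gives $\sqrt\Delta\langle z,Gz\rangle=-\langle z,Hz\rangle+o(1)$. It remains to bound the contributions of $\beta(D^\xi)$ and $\beta(D^\zeta)$ to (6).

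*Signal remainder.* Expand $\beta(D^\xi)=(D^\xi)^2f$. Terms with one factor from $\xi_i$ and one from $\xi_j$ contribute $O(\Delta^{-3/2})$. The others have the form $a_if$ with $|a_i|\le|\xi_i|^2$, or its transpose. Replacing $u_j$ by $u_j^*$ costs at most $C\|E\|_{\rm op}\|a\|\|U-U^*\|=O(\Delta^{-5/4})$, by (7). What remains is at most

$$
C\operatorname{avg}_i|\xi_i|^2\sum_b|(E\mathbf 1_b)_i|\le C\Delta^{-1/2}\operatorname{avg}_i|\xi_i|^2|\eta_i|+o(1/\Delta).
$$

By Hölder's inequality and boundedness of $\xi_i$, the last average is $O_P(\|\xi\|^{3/2})=O_P(\Delta^{-3/4})$.

*Surplus remainder.* The terms of $\beta(D^\zeta)$ have the form $a_ia'_jf$ with $|a_i|,|a'_i|\le|\zeta_i|^2$. Both vectors have norm at most $C\Delta^{-1/4}$. Their restrictions to $\{|\zeta_i|\le\Delta^{-1/8}\}$ have norm at most $C\Delta^{-3/8}$. Any term involving such a restriction thus contributes $O(\Delta^{-9/8})$.

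The complementary restrictions become thin when multiplied by $\Delta^{1/4}$. Thin vectors $b,b'$ satisfy $Jb,Jb'=o(1)$, so $\langle b,\sqrt\Delta Eb'\rangle=o(1)$ by Lemma 1(b,d). The first inequality in (7) bounds the remaining contribution by $o(1/\Delta)$. ∎

**Lemma 4.** *Let $x_i^\circ=x_i^*\mathbf 1\{|x_i^*|\le\Delta^{1/4}\}$. Then $\|x^\circ-x^*\|=o(1)$ and $\mathcal Q(x^\circ)=\langle x^*,\Lambda x^*\rangle+o(1)$. For aligned $U\in\mathcal U_R$ satisfying (8),*
$$
\mathcal Q(x)-2\langle x,\Lambda x^*\rangle+\langle x^*,\Lambda x^*\rangle\ge c\|x-x^*\|^2-o(1).
$$

*Proof.* The first claim follows from Lemma 1(a). Put $(\mathcal Lx)_{ij}=x_i^\top\mu_j+\mu_i^\top x_j$, so that $\sqrt\Delta D^\xi=\mathcal Lx+o(1)$ in mean square. Since $Jx^*=o(1)$,

$$
\operatorname{avg}h_{ij}(\mathcal Lx^*)_{ij}(\mathcal Lx)_{ij}=2\langle x,\Lambda x^*\rangle+o(1).
$$

The matrix $D^\circ$ built from $x^\circ$ has entries $O(\Delta^{-1/4})$, so Taylor expansion gives the second claim.

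Strong convexity gives $\beta(D^\xi)\ge\beta(D^\circ)+\beta'(D^\circ)(D^\xi-D^\circ)+c(D^\xi-D^\circ)^2$. Together with $\bar\Gamma\succeq0$, this proves the inequality with $\operatorname{avg}(\mathcal Le)_{ij}^2$ in place of $\|e\|^2$, where $e=x-x^*$. Finally,

$$
\operatorname{avg}(\mathcal Le)_{ij}^2\ge c\|e\|^2+2\operatorname{tr}(M^2),\qquad M=\operatorname{avg}\mu_ie_i^\top .
$$

By alignment, $M$ is symmetric up to $o(1)$, so $\operatorname{tr}(M^2)\ge-o(1)$. ∎

### A.4 The surplus problem with Gaussian noise

Assume $m\ge1$. Put $R_a=(R^2-|\mu_a|^2)^{1/2}$. The *surplus problem* is to minimize

$$
\mathcal S(z)=\mathcal C(z)-\langle z,Hz\rangle\quad\text{over}\quad \mathcal Z=\{z:\ \|z\|\le C_0,\ |z_i|\le R_{y_i}\Delta^{1/4}\}.
$$

In the *Gaussian model*, $Y$ is replaced by a symmetric matrix with independent centered Gaussian entries of variance $\omega_{ij}(1+\mathbf 1\{i=j\})/n$. The arrays $H$ and $\eta$ are defined from $Y$ as before. Lemma 1(a,b) holds in this model with $Z=Y$, by the same arguments and the standard bound $\mathbb E\|Y\|_{\rm op}\le C$. Since $|\beta'(t)|\le|t|/4$, in both models

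$$
|\mathcal S(z)-\mathcal S(z')|\le C\|z-z'\|+o(1)\qquad\text{for tame }z,z'. \tag{9}
$$

The rest of this subsection concerns the Gaussian model. Write $X(z)=\langle z,Hz\rangle$ and $s_{ab}=\alpha_1^2\varphi_{ab}^2\omega_{ab}>0$.

For $L\subset[n]$, let $V_a'=V_a\setminus L$. Let $\mathbb G_L$ be the product of the orthogonal groups on the coordinate sets $V'_a$, acting trivially on $L$. Conjugation by $\mathbb G_L$ preserves the law of $Y$. Let $C_a$ be the average of $z_iz_i^\top$ over $V'_a$, which is constant on each orbit. Define

$$
\mathfrak d(Y,z)=\max_aW_2\big(\text{empirical law of }(\eta_i,z_i)_{i\in V_a'},\ N(0,\Omega_a\oplus C_a)\big).
$$

**Lemma 5 (Near-maximizers on an orbit are Gaussian).** *For every $\gamma>0$ there is $\varepsilon>0$ such that the following holds with probability tending to one. For all $L$ with $|L|\le\varepsilon n$ and all $z$ with $\|z\|\le C_0$,*
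$$
X(z)\ge\max_{O\in\mathbb G_L}X(Oz)-\varepsilon\quad\Longrightarrow\quad\mathfrak d(Y,z)\le\gamma .
$$

*Proof.* In Steps 1–3, fix $L$ with $|L|\le\varepsilon n$ and an orbit $\mathcal O$. All estimates are uniform in these choices. Let $\mathcal O_\varepsilon$ be the set of points of $\mathcal O$ where $X$ is within $\varepsilon$ of its maximum.

**Step 1: small entropy.** Let $X'$ be an independent copy of $X$, and put $M=\mathbb E\max_{\mathcal O}X\le C$. Then

$$
\sqrt{1+\varepsilon}\,M=\mathbb E\max_{\mathcal O}(X+\sqrt\varepsilon X')\ge M-\varepsilon+\sqrt\varepsilon\,\mathbb E\max_{\mathcal O_\varepsilon}X' .
$$

Hence $\mathbb E\max_{\mathcal O_\varepsilon}X'\le C\sqrt\varepsilon$. The Powers–Størmer inequality gives $\min_{Q\in O(m)}\|z-z'Q\|_F^2\le\|zz^\top-z'z'^\top\|_*$. The matrix on the right has rank at most $2m$, so

$$
\operatorname{Var}\big(X'(z)-X'(z')\big)=\frac2{n^3}\sum_{i,j}s_{ij}(z_i^\top z_j-z_i'^\top z_j')^2\ge\frac cn\min_Q\|z-z'Q\|^4 .
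$$

Apply Sudakov's inequality conditionally on $Y$, then Markov's inequality, and take a net of $O(m)$. For fixed $t\in(0,1)$, with probability at least $0.9$, the set $\mathcal O_\varepsilon$ has a $t$-net of size at most $C_t\exp(Cn\varepsilon/t^4)$.

**Step 2: random rotation.** Assume $\varepsilon\le t^2$. Condition on $Y$ with $\|Y\|_{\rm op}\le C$, and fix a net point $z$. Draw $O$ uniformly from $\mathbb G_L$ and put $Y^O=OYO^\top$. Its set of near-maximizers is $O\mathcal O_\varepsilon$. Its degree variables are $\eta^O_{\cdot b}=OYe_b$, where $e_b=O^\top\mathbf 1_b$.

The vector $e_b$ is $\mathbf 1_{V_b\cap L}$ plus a uniform point on a sphere in the coordinates $V_b'$. Let $\mathsf z$ be a column of $z$ restricted to $V_a'$. Up to bounded factors, the mean of $O\mathsf z$ on $V'_a$ is $\langle\mathsf z,e_a\rangle$, and its cross moment with $\eta^O_{\cdot b}$ is $\langle Y\mathsf z,e_b\rangle$. By concentration on the sphere, all these quantities have size at most $Ct$, except with probability $Ce^{-c_tn}$.

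Now condition on all the $e_b$. On $V'_a$, the matrix $((Ye_b)_b,z)$ is fixed, and $O$ is uniform among orthogonal maps sending $e_a$ to the constant vector. The rotated matrix therefore has a fixed empirical mean and covariance. Its centered part is uniformly rotated in the complement of the constant vector.

Such a matrix can be generated by centering and whitening a standard Gaussian sample, then applying a fixed bounded affine map. The $W_2$ distance of that sample from its population law has mean $o(1)$ and is $C/\sqrt n$-Lipschitz. When this distance is at most a small $t$, centering and whitening move the sample by at most $Ct$. So, except with probability $Ce^{-c_tn}$, the law of $(\eta^O,Oz)$ on each $V'_a$ is within $Ct$ of the Gaussian with the same mean and covariance.

With probability tending to one, the mean and covariance of $\eta^O$ on $V'_a$ are within $t$ of $0$ and $\Omega_a$. This event does not depend on the net point. Combining the estimates gives $\mathfrak d(Y^O,Oz)\le C\sqrt t$.

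Choose $t$ small in terms of $\gamma$, and then $\varepsilon\le\min(t^2,\gamma)$ with $C\varepsilon/t^4<c_t/2$. Take a union bound over the net. Since $Y^O$ has the law of $Y$, for large $n$ we obtain

$$
\mathbb P\big(\mathfrak d(Y,z)\le\gamma\text{ for all }z\in\mathcal O_\varepsilon\big)\ge2/3 .
$$

**Step 3: exponential probability.** Consider

$$
\max_{\mathcal O}\Big[X+\varepsilon\min\{1,(\mathfrak d/\gamma-1)_+\}\Big]-\max_{\mathcal O}X .
$$

By Step 2, its median is zero. It is a $C/\sqrt n$-Lipschitz function of the underlying standard Gaussians. It is therefore below $\varepsilon/2$, except with probability $e^{-c\varepsilon^2n}$. When it is below $\varepsilon/2$, every point of $\mathcal O_{\varepsilon/2}$ has $\mathfrak d\le2\gamma$.

**Step 4: all orbits.** An orbit is determined by $L$, $z|_L$ and the matrices $C_a^{1/2}$. For fixed $L$, it depends on the last two in a Lipschitz way, in Hausdorff distance. Discretize them at a resolution that is a small multiple of $\varepsilon$.

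For sufficiently small $\varepsilon'$ and large $n$, there are at most $e^{c\varepsilon^2n/2}$ discretized orbits with $|L|\le\varepsilon'n$. Step 3 holds for all of them simultaneously. Since $\|H\|_{\rm op}\le C$, every $\varepsilon/4$-maximizer on every orbit with $|L|\le\varepsilon'n$ has $\mathfrak d\le3\gamma$. Renaming the constants completes the proof. ∎

From now on take $L=L(z)=\{i:|z_i|>\Delta^{1/8}\}$, so that $|L|\le C_0^2n\Delta^{-1/4}$. Put $C'_a=|V_a|^{-1}\sum_{i\in V_a\cap L}z_iz_i^\top$. For tame $z$, we have $|z_i^\top z_j|\le C\Delta^{3/8}$ unless both nodes lie in $L$. Taylor expansion gives

$$
\mathcal C(z)=\frac12\sum_{a,b}p_ap_bh_{ab}\operatorname{tr}(C_aC_b+2C_aC_b')+\mathcal C(z\mathbf 1_L)+o(1). \tag{10}
$$

**Lemma 6.** *In the Gaussian model, let $z\in\mathcal Z$ satisfy $\mathcal S(z)\le\min_{\mathcal Z}\mathcal S+o(1)$. Then the law of $(\eta_i,z_i)$ on each $V_a$ is within $o(1)$ of $N(0,\Omega_a\oplus C_a)$ in $W_1$. Moreover, $c\le\sum_a\operatorname{tr}C_a\le C$.*

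*Proof.* Let $z'$ maximize $X$ on the $\mathbb G_L$-orbit of $z$. By Lemma 5, $\mathfrak d(Y,z')=o(1)$. Hence its rows outside $L$ that are longer than $\Delta^{1/8}$ carry $o(1)$ of its squared norm. Setting these rows to zero gives $z''\in\mathcal Z$ with $X(z'')=X(z')+o(1)$.

By (10), $\mathcal C(z'')=\mathcal C(z)+o(1)$. Near-minimality now gives $X(z)\ge X(z')-o(1)$, so Lemma 5 applies to $z$. Restoring the $o(n)$ rows in $L$ costs $o(1)$ in $W_1$, because second moments are bounded.

The upper bound on the traces follows from $\|z\|\le C_0$. For the lower bound, Sudakov's inequality and Gaussian concentration give a sign vector $e$ with $\langle e,He\rangle\ge c$. Using $te$ as the only nonzero column yields $\min\mathcal S\le Ct^4-ct^2$, which is negative for small fixed $t$. Since $\mathcal C\ge0$, it follows that $X(z)\ge c$. But $z\mathbf 1_L$ is thin, so $X(z)\le C\|z\mathbf 1_{L^c}\|+o(1)$. ∎

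### A.5 From Gaussian noise to the graph

The *state* of $z$ is the pair consisting of $\|z\|^2$ and the empirical law of $(y_i,\eta_i,z_i)$. With probability tending to one, all states lie in a fixed set with bounded second moments. This set is compact when laws are metrized by $W_1$.

**Lemma 7 (Transfer).** *The values of $\min_{\mathcal Z}\mathcal S$ in the two models are within $o(1)$ of a common deterministic sequence. Let $\mathfrak G$ be a closed set of states. If the state of every $o(1)$-minimizer approaches $\mathfrak G$ in the Gaussian model, then the same holds in the graph model.*

*Proof.* Let $\Psi$ be a fixed smooth function of $\|z\|^2$ and finitely many averages $\operatorname{avg}f(y_i,\eta_i,z_i)$, where each $f$ is smooth and compactly supported. Put $\mathfrak m_\Psi=\min_{\mathcal Z}(\mathcal S-\Psi)$. We first show that in both models

$$
\mathfrak m_\Psi=\mathbb E_{\rm Gauss}\mathfrak m_\Psi+o(1). \tag{11}
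$$

In the Gaussian model this is Gaussian concentration.

*Smoothing.* Let $\mathcal E(z)$ be $\mathcal S(z)-\Psi$ with the terms $H_{ij}$, $i,j\in L(z)$, deleted. By Lemma 1(b), the deletion costs $o(1)$. Take a $\gamma$-net $\mathcal Z_\gamma\subset\mathcal Z$ of size at most $(C/\gamma)^{mn}$. For fixed $M>0$, set

$$
\Phi=-\frac1{Mn}\ln\sum_{z\in\mathcal Z_\gamma}e^{-Mn\mathcal E(z)} .
$$

By (9), in both models $|\Phi-\mathfrak m_\Psi|\le C\gamma+m\ln(C/\gamma)/M+o(1)$. It thus suffices to show that $\mathbb E\chi(\Phi)$ differs by $o(1)$ between the models, uniformly over functions $\chi$ with fixed bounds on their values and first three derivatives.

Modify the Gaussian matrix by zeroing its diagonal, rescaling its blocks to match the graph variances, and zeroing entries larger than $\Delta^{-3/8}$ in absolute value. This changes it by $o(1)$ in operator norm. Since $\Delta\le Cn$, the truncation changes variances by at most $Ce^{-cn^{1/4}}$. Both models now have centered entries with $|Y_{ij}|\le\Delta^{-3/8}$ and $\mathbb E|Y_{ij}|^3\le C/(n\sqrt\Delta)$.

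*Replacement.* Put $b_{ij}(z)=1+|z_i^\top z_j|\,\mathbf 1\{i\notin L(z)\text{ or }j\notin L(z)\}$. Then $b_{ij}\le C\Delta^{3/8}$ and $\operatorname{avg}b_{ij}^2\le C$. For $\partial=\partial/\partial Y_{ij}$,

$$
|\partial\mathcal E|\le Cb_{ij}/n,\qquad|\partial^2\mathcal E|+|\partial^3\mathcal E|\le C/n .
$$

Write $[\,\cdot\,]$ for the average over $\mathcal Z_\gamma$ with weights proportional to $e^{-Mn\mathcal E}$. Differentiation gives $|\partial^3\chi(\Phi)|\le C_M[b_{ij}^3]/n$. Changing one entry within $[-\Delta^{-3/8},\Delta^{-3/8}]$ changes these weights by a factor of at most $C_M$.

Draw each entry independently from the graph model with probability $t$, and from the modified Gaussian model otherwise. The derivative of $\mathbb E\chi(\Phi)$ in $t$ is a sum of single-entry replacement differences. Expand each at $Y_{ij}=0$. The terms through second order cancel, apart from the negligible variance mismatch. Therefore

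$$
\Big|\frac d{dt}\mathbb E\chi(\Phi)\Big|\le\frac{C_M}{n^2\sqrt\Delta}\,\mathbb E\sum_{i,j}[b_{ij}^3]+o(1)\le C_M\Delta^{-1/8}+o(1).
$$

This proves (11). Taking $\Psi=0$ gives the first assertion.

*States.* Fix $\gamma>0$. By the Stone–Weierstrass theorem and a smooth cutoff, there is an admissible $\Psi$ with values in $[0,1]$ that vanishes within distance $\gamma/2$ of $\mathfrak G$ and equals one at distance at least $\gamma$.

By the hypothesis and a diagonal argument, there is $\varepsilon>0$ with the following property. For large $n$, with probability at least $1/2$ in the Gaussian model, $\Psi$ vanishes on all $\varepsilon$-minimizers. On that event $\mathfrak m_{\varepsilon\Psi}=\mathfrak m_0$. By (11), $\mathfrak m_{\varepsilon\Psi}=\mathfrak m_0+o(1)$ in the graph model. Hence every $o(1)$-minimizer there has $\varepsilon\Psi=o(1)$, and its state is within $\gamma$ of $\mathfrak G$. ∎

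### A.6 Proof of Theorem 1

When $m=0$, omit $z$ throughout. Otherwise, Lemmas 6 and 7 show that every $o(1)$-minimizer of $\mathcal S$ in the graph model has laws $W_1$-close to $N(0,\Omega_a\oplus C_a)$, for some matrices with $c\le\sum_a\operatorname{tr}C_a\le C$. In particular, an exact minimizer $z'$ has $Jz'=o(1)$.

Build a competitor from $x^\circ$ and $z^\circ=(1-\Delta^{-1/8})(z'-Jz')$. In community $a$, its signal coordinates have norm at most $|\mu_a|+\Delta^{-1/4}$. Its surplus coordinates have norm at most $R_a-c\Delta^{-1/8}$. So it lies in $\mathcal U_R$ for large $n$. It satisfies (8), and $\bar\Gamma z^\circ=0$. Lemmas 3 and 4, with (9), give

$$
\Delta\big[\min_{\mathcal U_R}F-F(U^*)\big]\le-\langle x^*,\Lambda x^*\rangle+\min_{\mathcal Z}\mathcal S+o(1).
$$

Now let $(x,z)$ come from $\hat U$. The constraint $|\hat u_i|\le R$ implies $|\zeta_i|\le R_{y_i}+C|\xi_i|$. Shortening rows therefore gives $z^\flat\in\mathcal Z$ with $\|z-z^\flat\|\le C\Delta^{-1/4}$. Lemma 3 and near-minimality yield

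$$
\Big[\mathcal Q(x)-2\langle x,\Lambda x^*\rangle+\langle x^*,\Lambda x^*\rangle\Big]+\Big[\mathcal S(z^\flat)-\min_{\mathcal Z}\mathcal S\Big]+\sqrt\Delta\,\langle z,\bar\Gamma z\rangle\le o(1). \tag{12}
$$

The first bracket is at least $c\|x-x^*\|^2-o(1)$ by Lemma 4, and the other two terms are nonnegative. Hence all three are $o(1)$.

This proves part 1 and shows that $z^\flat$ is an $o(1)$-minimizer of $\mathcal S$. On each community, $x^*_i$ is a fixed linear function of $\eta_i$, which gives part 2. Part 3 follows from the trace bounds, lower semicontinuity of second moments, and (8). ∎

### A.7 Proof of Theorem 2

Steps 1–3 concern the Gaussian model with $m\ge1$.

**Step 1: a bound that discounts long rows.** For $e\in\mathbb R^n$ and $L\subset[n]$, put

$$
q_a=\frac1{|V_a|}\sum_{i\in V_a}e_i^2,\qquad q'_a=\frac1{|V_a|}\sum_{i\in V_a\setminus L}e_i^2,\qquad S_a=\frac1K\sum_bs_{ab}q_b .
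$$

We claim that, uniformly over $\|e\|\le C_0$ and $|L|\le C_0^2n\Delta^{-1/4}$,

$$
\langle e,He\rangle\le\frac2K\sum_a\sqrt{q_a'S_a}+o(1)\le2\varsigma\,\|e\mathbf 1_{L^c}\|\,\|e\|+o(1). \tag{13}
$$

Fix $q$ and upper bounds for $q'$, and consider all $e$ that meet them for some admissible $L$. Compare $\langle e,He\rangle$ with the linear process $2\operatorname{avg}_i\sqrt{S_{y_i}}\,\mathsf g_ie_i$, where the $\mathsf g_i$ are independent standard Gaussians. Let $o_a\le q_a$ be the average of $e_i\tilde e_i$ on $V_a$. Between $e$ and $\tilde e$, the increment variance of the linear process exceeds that of the quadratic process by

$$
\frac4{nK^2}\sum_{a,b}s_{ab}(q_a-o_a)(q_b-o_b)\ge0 .
$$

So the Sudakov–Fernique inequality applies. The rows in $L$ contribute $o(1)$ to the linear process, because $\mathbb E\max_L\|\mathsf g\mathbf 1_L\|\to0$. Cauchy–Schwarz bounds the contribution of the other rows. Gaussian concentration and a finite net of $(q,q')$ then give the first inequality in (13). The second is Cauchy–Schwarz with $\sum_aS_a=\varsigma^2\sum_aq_a$.

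**Step 2: lower bound.** Let $z\in\mathcal Z$, and let $\bar C,\bar C'$ be the averages of $C_a,C'_a$ over $a$. Rotate the columns of $z$ so that $\bar C=\operatorname{diag}(c_j)$, and put $c'_j=\bar C'_{jj}$. By (10), $\mathcal C\ge0$ and $h_{\rm in}>h_{\rm out}$,

$$
\mathcal C(z)\ge\sum_j\Big(\frac{\bar h}2c_j^2+h_{\rm out}c_jc_j'\Big)+\frac{h_{\rm in}-h_{\rm out}}{2K^2}\sum_a\|C_a-\bar C\|_F^2-o(1).
$$

Applying (13) to each column gives $X(z)\le2\varsigma\sum_j\sqrt{c_j(c_j+c'_j)}+o(1)$. Completing the square yields

$$
\begin{aligned}
\mathcal S(z)+\frac{2m\varsigma^2}{\bar h}\ \ge\ &\frac{\bar h}2\sum_j\Big(\sqrt{c_j(c_j+c_j')}-c_\star\Big)^2+\Big(h_{\rm out}-\frac{\bar h}2\Big)\sum_jc_jc_j'\\
&+\frac{h_{\rm in}-h_{\rm out}}{2K^2}\sum_a\|C_a-\bar C\|_F^2-o(1).
\end{aligned} \tag{14}
$$

All three coefficients are positive by Proposition 1, since $h_{\rm out}-\bar h/2=((K+1)h_{\rm out}-h_{\rm in})/(2K)$.

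**Step 3: upper bound.** The entries of $H$ have variances of order $1/n$, with row sums $\varsigma^2+O(1/n)$. The spectral distribution of such a Gaussian matrix tends to the semicircle law on $[-2\varsigma,2\varsigma]$ [19]. Let the columns of $z$ be its top $m$ eigenvectors, scaled so that $z^\top z/n=c_\star I$.

Every unit combination $e$ of these columns satisfies $\langle e,He\rangle\ge2\varsigma c_\star-o(1)$. Thus (13), with $L=L(z)$, is asymptotically tight. Every limit point of $(q,q')$ must have $q'=q$ and $S=\varsigma^2q$. Since $s$ is entrywise positive with constant row sums, $q$ must be constant.

Therefore $C_a\to c_\star I$ and $C_a'\to0$. Zeroing the rows in $L$ gives a point of $\mathcal Z$ at which $\mathcal S\to m(\bar hc_\star^2/2-2\varsigma c_\star)=-2m\varsigma^2/\bar h$.

**Step 4: conclusion.** Steps 2 and 3 give $\min\mathcal S\to-2m\varsigma^2/\bar h$. By (14), every $o(1)$-minimizer has $C_a\to c_\star I$ and $C'_a\to0$. By Lemma 6, its state converges to the single point with laws $N(0,\Omega_a\oplus c_\star I)$ and squared norm $mc_\star$. Lemma 7 transfers both conclusions to the graph model, where they apply to $z^\flat$.

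Weak convergence together with convergence of the total second moment gives $W_2$ convergence on each community. With part 1 of Theorem 1, this proves the limit law.

It also gives $\mathcal C(z)\to m\bar hc_\star^2/2=2m\varsigma^2/\bar h$, by (10). Lemma 1(a) gives $\langle x^*,\Lambda x^*\rangle\to K^{-1}\sum_a\operatorname{tr}(\Lambda_a\Sigma_a)$. Since the three terms in (12) vanish and $\|x-x^*\|\to0$, Lemma 3 gives both limits in part 2. ∎
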